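\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ca}{\mathcal A}
\newcommand{\cb}{\mathcal B}
\newcommand{\ce}{\mathcal E}
\newcommand{\cf}{\mathcal F}
\newcommand{\ch}{\mathcal H}
\newcommand{\ck}{\mathcal K}
\newcommand{\cl}{\mathcal L}
\newcommand{\cm}{\mathcal M}
\newcommand{\cn}{\mathcal N}
\newcommand{\D}{\mathrm D}
\newcommand{\bb}{\mathbf b}
\newcommand{\ep}{\varepsilon}
\newcommand{\id}{\mathrm{id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
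\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Policy iteration can stall]{Policy Iteration Can Stall in Rough Environments,\\ With or Without Anticipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that exact policy iteration with Gibbs updates need not reach the optimal value in a noisy environment. We treat finite horizon entropy-regularized problems in any dimension, with smooth data and controlled velocities that span the state space. The control is either pathwise, along any geometric rough path of H\"older exponent larger than $1/3$, or non-anticipative, under an additive Gaussian Volterra noise such as Brownian or fractional Brownian motion. In the second case policies may depend on the past of the noise. For each such problem, every Gibbs policy that is smooth in the state can be altered on an arbitrarily short final time interval so that, from most initial states, no iterate beats it by more than a prescribed tolerance. If the policy is optimal near the horizon, a perturbation that is small in any given spatial $C^k$ norm prevents convergence to the optimum on an open set. In particular, the convergence known for elliptic Brownian noise does not extend from Markov initial policies to history dependent ones.
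\end{abstract}

\maketitle

\section{Introduction}

This article is about the basic algorithm attached to the model of reinforcement learning in non Markovian environments proposed in \cite{CHT,ACHT}. In that model an agent chooses at each time a probability density $\gamma_t$ on an action space $U$, and the state $x_t\in\R^m$ obeys
\begin{equation}\label{eq:state}
dx_t=\int_U b(t,x_t,a)\,\gamma_t(a)\,da\,dt+\sigma(t,x_t)\,d\zeta_t ,
\end{equation}
where $\zeta$ is an irregular signal. Starting from $x$ at time $t$, the agent collects
\[
J_{t,T}(x,\gamma)=\int_t^T\!\!\int_U\big(R(s,x_s,a)-\lambda\log\gamma_s(a)\big)\gamma_s(a)\,da\,ds+G(x_T).
\]
A guess $v$ for the value function determines the \emph{Gibbs policy}
\begin{equation}\label{eq:gibbs}
\gamma^v(a\mid t,x)\ \propto\ \exp\Big(\frac1\lambda\big[b(t,x,a)\cdot\nabla v(t,x)+R(t,x,a)\big]\Big).
\end{equation}
When $v$ is the value of a policy, the bracket is its $q$-function, up to a term free of $a$; see \cite{JZ,ACHT}. Alternating evaluation and improvement gives \emph{policy iteration}:
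\begin{equation}\label{eq:PI}
v_{n+1}(t,x)=\E\big[J_{t,T}(x,\gamma^{v_n})\,\big|\,\cf_t\big],\qquad n\ge0 .
\end{equation}
Here $\cf_t$ is the information available at time $t$. In the pathwise setting of \cite{ACHT}, the signal is a fixed rough path and the expectation disappears.

Ashkarian, Chakraborty, Honnappa and Tindel \cite{ACHT} establish the improvement property $v_{n+1}\ge v_n$ in the pathwise setting. They put forward two further problems: to prove that improvement methods converge, and to remove the dependence of $\nabla v_n$ on the future of $\zeta$. The conditional expectation in \eqref{eq:PI} removes that dependence. One may hope that it also brings convergence, as it does for Markov policies and elliptic Brownian noise.

We show that convergence to the optimum can fail in both settings, and that this happens for every problem in a large class. We assume that the data are smooth and that the velocities $b(t,x,\cdot)$ are uniformly nondegenerate (Hypothesis~\ref{hyp:coeff}). The environment is either a fixed rough path with a general coefficient $\sigma$, or an additive Gaussian Volterra noise that is revealed progressively (Hypothesis~\ref{hyp:env}). Initial guesses are adapted to the noise and have bounded spatial derivatives of all orders. Our main result is Theorem~\ref{thm:main}, and it has the following consequences.

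\smallskip
\noindent\textbf{(a)} Any initial guess can be modified on $[T-\eta,T]$ so that no iterate exceeds the value of the original policy by more than $\eta$, on an open set of initial states of probability at least $1-\eta$ (Corollary~\ref{cor:stall}).

\smallskip
\noindent\textbf{(b)} Suppose that the initial guess equals the optimal value $V$ near time $T$. Then a perturbation that is arbitrarily small in any given spatial $C^k$ norm leads to $\lim_n v_n(0,\cdot)<V(0,\cdot)$ on an open set (Corollary~\ref{cor:local}).

\begin{remark}
Local optima and singularities of $V$ are not the cause of this failure. Statement (b) applies to the concave problem $b=a$, $R=-|a|^2/2$, $G=0$, with a start as close as one likes to the optimal policy. Dependence of policies on the past is also natural here. If $\sigma$ is invertible, the past of $\zeta$ is determined by the past states and controls. In a fractional environment, \eqref{eq:PI} generally creates such a dependence in its first step.
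\end{remark}

For nondegenerate diffusions and Markov policies, convergence of policy iteration is proved in \cite{KSS,HWZ,MWZ}, and more recently in \cite{Miao,GGKTZ}. A different scheme for path dependent Brownian problems is studied in \cite{PT}. If $\zeta$ is a Brownian motion and $v_0$ is not random, then \eqref{eq:PI} is the usual Markov iteration. Our result shows that an arbitrarily weak dependence of $v_0$ on the past can destroy its convergence.

Without noise, the method goes back to \cite{LL,Kle}. The identification of its monotone limit rests there on a linear-quadratic structure with linear policies, or on additional assumptions such as those of \cite{LS}. The closest earlier work is that of Tang, Tran and Zhang \cite{TTZ}. They observe that each step may consume a derivative, and they add a numerical viscosity to avoid this. We prove that a loss of derivatives really occurs, that it survives conditional expectations, and that it can stop the algorithm although every iterate is smooth.

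The proof borrows several classical tools. These are the flow transformation of \cite{DFG,CHT}, the backward stochastic Hamilton--Jacobi equations of \cite{Peng,CS}, and the two-scale expansions of geometric optics \cite{Rau}. Linearizing around a specially built trajectory is in the spirit of Coron's return method \cite{Cor}.

Some questions are not treated. \textbf{(i)} In the non-anticipative case we need additive noise. \textbf{(ii)} Degenerate sets of velocities are excluded. \textbf{(iii)} Our initial policies are built for the purpose. We do not claim that they are typical, and we make no claim about damped or discretized schemes.

Section~\ref{sec:setting} sets up the iteration in a form that covers both kinds of environment. Section~\ref{sec:main} states and proves the main theorem. Statements (a) and (b) are derived in Section~\ref{sec:cons}.

\section{The policy iteration setting}\label{sec:setting}

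This section collects our assumptions and the elementary properties of \eqref{eq:PI}.

\begin{hypothesis}\label{hyp:coeff}
We have $\lambda>0$ and $G\in C_b^\infty(\R^m)$, and one of the following holds.

\noindent\textup{(1)} The set $U$ is a compact subset of a Euclidean space and has positive measure. The functions $b$ and $R$ are measurable, smooth in $(t,x)$, and bounded together with all their $(t,x)$-derivatives. The covariance matrix of $b(t,x,\cdot)$ under the uniform law on $U$ is positive definite, uniformly in $(t,x)$.

\noindent\textup{(2)} $U=\R^m$, $b=a$ and $R=-|a|^2/2$.
\end{hypothesis}

\begin{hypothesis}\label{hyp:env}
One of the following holds.

\noindent\textup{(P)} The probability space is trivial, $\zeta$ is a geometric $\alpha$-H\"older rough path with $\alpha>1/3$, and $\sigma\in C_b^\infty([0,T]\times\R^m)$.

\noindent\textup{(V)} The matrix $\sigma$ is constant, $(\cf_t)$ is the augmented filtration of a Brownian motion $\mathsf B$, and $\zeta_t=\int_0^t\mathsf k(t,r)\,d\mathsf B_r$ with a deterministic kernel. For some $p_0>2$ and $\alpha>0$,
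\[
\sup_{t\le T}\int_0^t|\mathsf k(t,r)|^{p_0}dr<\infty,\qquad \E|\zeta_t-\zeta_s|^2\le C|t-s|^{2\alpha}.
\]
\end{hypothesis}

\begin{remark}
Case (V) contains fractional Brownian motion with any Hurst parameter in $(0,1)$, with its natural filtration. This follows from the scaling of its Volterra kernel and the bounds in \cite[Section 3]{DU}.
\end{remark}

\subsection{Random fields and their drifts}

\begin{notation}
We write $\E_t=\E[\,\cdot\mid\cf_t]$. Let $\cb$ be the space of measurable fields $f(t,x,\omega)$ that are smooth in $x$ and satisfy, for every $k$,
\[
\|f\|_k:=\operatorname*{ess\,sup}_\omega\ \sup_{t,x}\ \max_{|j|\le k}|\partial_x^jf|<\infty .
\]
Let $\ca$ be the subspace of optional fields. Initial guesses are always taken in $\ca$.
\end{notation}

A field $f\in\cb$ is a process with values in a compact convex subset of $C^\infty(\R^m)$. It therefore has an optional projection $\hat f\in\ca$, with $\hat f(t,x)=\E_tf(t,x)$. The projection does not increase the norms $\|\cdot\|_k$. It commutes with $\nabla$, with multiplication by optional fields and with optional changes of the variable $x$. In case (P) it is the identity.

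\begin{definition}
A field $u\in\ca$ has \emph{drift} $\D u$ if there is $w\in\cb$, Lipschitz in time with $\partial_tw\in\cb$, such that $u=\hat w$ and $\D u=\widehat{\partial_tw}$.
\end{definition}

Let $X$ be an adapted absolutely continuous path with $\E\int|\dot X|\,ds<\infty$. Apply the chain rule to $w(s,X_s)$ and condition the integrand on $\cf_s$. For $t\le t'$ this gives
\begin{equation}\label{eq:chain}
u(t,X_t)=\E_t\Big[u(t',X_{t'})-\int_t^{t'}\big(\D u+\dot X_s\cdot\nabla u\big)(s,X_s)\,ds\Big].
\end{equation}

\subsection{Reduction to transport equations}

The Hamiltonian of the problem is
\[
H(t,x,p)=\lambda\log\int_U\exp\big(\lambda^{-1}[b(t,x,a)\cdot p+R(t,x,a)]\big)\,da .
\]
With $p=\nabla v$, the policy \eqref{eq:gibbs} produces the velocity $H_p$ and the running reward $F:=H-p\cdot H_p$. By the Gibbs variational principle, every control satisfies
\begin{equation}\label{eq:fenchel}
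\text{running reward}+q\cdot\text{velocity}\le H(t,x,q)\qquad\text{for all }q\in\R^m .
\end{equation}

Let $\varphi_t$ be the flow of $d\varphi=\sigma(t,\varphi)\,d\zeta$. In case (V) we have $\varphi_t(x)=x+\sigma\zeta_t$. In case (P), the $\varphi_t$ are diffeomorphisms. The spatial derivatives of $\varphi_t$ and $\varphi_t^{-1}$ are bounded, and $\varphi_t$ and $\nabla\varphi_t$ are $\alpha$-H\"older in time, uniformly in space \cite[Chapter 11]{FV}. As in \cite{DFG,CHT}, the substitution $x_t=\varphi_t(X_t)$ turns \eqref{eq:state} into an ordinary differential equation. It replaces $H$, $G$ and $v_n$ by
\[
H\big(t,\varphi_t(x),\nabla\varphi_t(x)^{-\top}p\big),\qquad G\circ\varphi_T,\qquad v_n(t,\varphi_t(x)).
\]
This preserves $\ca$, changes the norms $\|\cdot\|_k$ by bounded factors, and has no effect at time $0$. From now on we work in the new variables and keep the old names. The Hamiltonian is then an adapted field, and for every $r$,
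\begin{equation}\label{eq:H}
\text{on }\{|p|\le r\},\quad H\text{ and its $(x,p)$-derivatives are bounded},\quad H_{pp}\ge c_rI,
\end{equation}
with deterministic bounds and $c_r>0$. We often omit the arguments $(t,x)$.

Set $\bb_n=H_p(\nabla v_n)$ and $\ch(p,q)=H(p)+H_p(p)\cdot(q-p)$. Let $X$ be the integral curve of $\bb_n$ through $(t,x)$. Then \eqref{eq:PI} says that $v_{n+1}(T)=G$ and that, for $t\le t'$,
\begin{equation}\label{eq:rep}
v_{n+1}(t,x)=\E_t\Big[\int_t^{t'}F(\nabla v_n)(s,X_s)\,ds+v_{n+1}(t',X_{t'})\Big].
\end{equation}
Thus all iterates belong to $\ca$. The field $v_{n+1}$ is the projection of the solution $w$ of $\partial_tw+\ch(\nabla v_n,\nabla w)=0$ with $w(T)=G$. Since $\ch$ is affine in $q$,
\begin{equation}\label{eq:system}
\D v_{n+1}+\ch(\nabla v_n,\nabla v_{n+1})=0 .
\end{equation}
Convexity gives $\ch(p,q)\le H(q)$, so \eqref{eq:chain} yields $v_n\le v_{n+1}$ for $n\ge1$. We denote by $X^n_t$ the flow of $\bb_n$ started at time $0$.

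We also record a formula for gradients. Let $p$ be a vector field, $\bb=H_p(p)$ and $\dot X=\bb(t,X)$. Differentiating $\partial_tw+\ch(p,\nabla w)=0$ in $x$ gives
\begin{equation}\label{eq:grad}
-\frac{d}{dt}\nabla w(t,X_t)=\big[(\nabla\bb)^\top(\nabla w-p)+H_x(p)\big](t,X_t).
\end{equation}

\begin{lemma}\label{lem:stab}
On $[t_0,t_1]$, let $(v_n)$ solve \eqref{eq:system}, and let $(v_n')$ solve it with right hand sides $r_n\in\ca$. Put $d_n=v_n-v_n'$. Then
\begin{equation}\label{eq:stab}
\|d_{n+1}\|_k\le C\big(\|d_{n+1}(t_1)\|_k+\|d_n\|_{k+1}+\|r_n\|_k\big).
\end{equation}
Given a bound on $\|v_n\|_1+\|v'_n\|_1$, the constant $C$ is polynomial in the $\|\cdot\|_{k+1}$ norms of $v_n,v'_n,v'_{n+1}$ and in $\operatorname*{ess\,sup}\exp\int\sup_x|\nabla\bb_n|\,ds$.

In particular, for all $n,k$ there is $r$ such that the map from $(v_0,v_1(t_1),\dots,v_n(t_1))$ to $v_n$ is Lipschitz from $\|\cdot\|_r$ to $\|\cdot\|_k$ on $\|\cdot\|_r$-bounded sets.
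\end{lemma}

\begin{proof}
Along the integral curves of $\bb_n$, formula \eqref{eq:chain} gives
\[
d_{n+1}(t,x)=\E_t\Big[d_{n+1}(t_1,X_{t_1})+\int_t^{t_1}\big(\ch(\nabla v_n,\nabla v'_{n+1})-\ch(\nabla v'_n,\nabla v'_{n+1})+r_n\big)(s,X_s)\,ds\Big].
\]
Differentiate $k$ times and bound the derivatives of the flow by Gronwall's lemma. The last assertion follows by induction, the required bounds on the iterates coming from \eqref{eq:rep}.
\end{proof}

\subsection{The value function near the horizon}

Let $V(t,x)$ be the essential supremum of $\E_tJ_{t,T}(x,\gamma)$ over progressively measurable controls with integrable reward and velocity.

\begin{lemma}\label{lem:V}
There is a deterministic $T_0\in[0,T)$ such that, on $[T_0,T]$, we have $V\in\ca$ and $\D V+H(\nabla V)=0$. There are also $\theta\in(0,1)$ and a random variable $\Upsilon$ with all moments finite such that, for $s,t\in[T_0,T]$,
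\begin{equation}\label{eq:holder}
\sup_x|\nabla V(t,x)-\nabla V(s,x)|+\sup_{x,\,|p|\le r}|H(t,x,p)-H(s,x,p)|\le C_r\Upsilon|t-s|^{4\theta}.
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1: Regularity in space.} Consider the system
\begin{equation}\label{eq:Y}
\partial_tY+(H_p(P)\cdot\nabla)Y+H_x(P)=0,\qquad Y(T)=\nabla G,\qquad P=\hat Y .
\end{equation}
We solve it by the classical iteration for quasilinear transport equations, in which $Y^{j+1}$ solves the linear equation with $P=\hat Y^j$. The projection does not increase any norm, so the usual estimates apply. Namely, the $C^1$ norms stay bounded on a short interval $[T_0,T]$. On that interval interpolation gives
\[
\|Y^{j+1}(t)\|_k\le C_k+C_k\int_t^T\big(\|Y^{j+1}(s)\|_k+\|Y^j(s)\|_k\big)ds ,
\]
which bounds all the higher norms. Finally, the sequence is Cauchy for $\|\cdot\|_0$. This gives a solution $Y\in\cb$.

Let $w$ solve $\partial_tw+\ch(P,\nabla w)=0$ with $w(T)=G$, and put $\bb=H_p(P)$. By \eqref{eq:grad} and \eqref{eq:Y},
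\[
(\nabla w-Y)(t,x)=\int_t^T(\nabla X_s)^\top\big[(\nabla\bb)^\top(Y-P)\big](s,X_s)\,ds .
\]
The right hand side has zero projection. Hence $\nabla\hat w=P$ and $\D\hat w+H(\nabla\hat w)=0$. By \eqref{eq:chain} and \eqref{eq:fenchel}, $\hat w$ dominates the value of every control, with equality for its own Gibbs policy. Therefore $V=\hat w$.

\smallskip
\noindent\textit{Step 2: Regularity in time.} The bound on $H$ follows from the regularity of $\varphi$. In case (P), the field $P=Y$ is Lipschitz in time.

In case (V), fix $s<t$. Form $\mathsf B'$ by replacing the increments of $\mathsf B$ on $[s,t]$ with those of an independent Brownian motion. Let $\zeta',Y',P'$ be the corresponding objects, and put $\Delta=\sup_r|\zeta_r-\zeta'_r|$. Both $\mathsf B$ and $\mathsf B'$ are Brownian motions for their joint filtration $(\cf'_r)$, so both projections may be computed in that filtration. Equation \eqref{eq:Y} gives
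\[
\sup_x|Y-Y'|(r)\le C\Delta+C\int_r^T\sup_x|P-P'|(r')\,dr' .
\]
Projecting and iterating, we get $\sup_x|P-P'|(t)\le C\,\E[\Delta\mid\cf'_t]$. Moreover $\E[P'(t)\mid\mathsf B]=\E_sP(t)$, which differs from $P(s)$ by at most $C(t-s)$. Hence
\[
\big\|\sup_x|P(t)-P(s)|\big\|_{L^q}\le C\|\Delta\|_{L^q}+C(t-s).
\]
An increment of the Gaussian process $\zeta-\zeta'$ over $[r,r']$ has variance at most
\[
C\min\big(|r-r'|^{2\alpha},(t-s)^{1-2/p_0}\big)\le C|r-r'|^\alpha(t-s)^{1/2-1/p_0}.
\]
Kolmogorov's criterion gives $\|\Delta\|_{L^q}\le C_q(t-s)^{1/4-1/(2p_0)}$ for every $q$. Applying the same criterion to $P$ proves \eqref{eq:holder}.
\end{proof}

\section{Stalling of policy iteration}\label{sec:main}

\subsection{Statement of the theorem and strategy}

With $\theta$ as in Lemma~\ref{lem:V}, set
\[
c_0=(8+9/\theta)^{-1},\qquad k(N)=1+\lfloor c_0N\rfloor .
\]
The main theorem says that a perturbation which is small in $C^{k(N)}$ can cancel almost all the progress made after step $N$.

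\begin{theorem}\label{thm:main}
Assume Hypotheses~\ref{hyp:coeff} and~\ref{hyp:env}. Let $t_*\in[T_0,T)$, let $\bar v_0\in\ca$ be equal to $V$ on $[t_*,T]$, and let $(\bar v_n)$ be its iterates. Let $N\ge1$ and $\eta>0$, and let $\pi$ be a probability measure on $\R^m$. Then there are $v_0\in\ca$ and an open set $\mathcal O$ with $\pi(\mathcal O)\ge1-\eta$ such that:

\noindent\textup{(i)} $v_0=\bar v_0$ for $t\notin(t_*,t_*+\eta)$, and $\|v_0-\bar v_0\|_{k(N)}\le\eta$.

\noindent\textup{(ii)} The iterates of $v_0$ satisfy
\[
\sup_{n\ge1}v_n(0,x)\le\bar v_N(0,x)+\eta\qquad\text{for all }x\in\mathcal O .
\]
\end{theorem}

We regard the first $N$ equations in \eqref{eq:system} as a control system whose input is $v_0$. In Section~\ref{sec:back}, a small input makes the gradients of the iterates alternate between two values near a hypersurface. Around this background, a short wave gains a fixed power of its frequency every two iterations. In Section~\ref{sec:ampl}, we use this to give $v_N$ a large slope across the hypersurface, at a time when the lower iterates are almost unchanged. In Section~\ref{sec:trap}, that slope is transported to all earlier times. There it confines the trajectories of $\bb_N$ to a thin tube of trajectories of $\bb_{N-1}$. We then repeat the construction for $N+1,N+2,\dots$

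\subsection{Centering at the value function}\label{sec:center}

Fix $t_1\in[T_0,T)$. Let $(\Phi_t)_{t\ge t_1}$ be diffeomorphisms solving $\partial_t\Phi=H_p(\nabla V)(t,\Phi)$, with $\Phi-\id$ and $\Phi^{-1}-\id$ in $\ca$. We use the time $s=t-t_1$, and shift the filtration accordingly. Put
\[
u_n(s,x)=(v_n-V)(t,\Phi_t(x)),\qquad
K(s,x,p)=H(P+\tilde p)-H(P)-H_p(P)\cdot\tilde p ,
\]
where $\tilde p=\nabla\Phi_t(x)^{-\top}p$, and where $H$ and $P=\nabla V$ are evaluated at $(t,\Phi_t(x))$. Then $K$ satisfies \eqref{eq:H}, and $K$ and $K_p$ vanish at $p=0$. The system \eqref{eq:system} becomes
\begin{equation}\label{eq:u}
\D u_{n+1}+\ck(\nabla u_n,\nabla u_{n+1})=0,\qquad \ck(p,q)=K_p(p)\cdot q-L(p),
\end{equation}
with zero terminal data. Here
\[
L(p)=p\cdot K_p(p)-K(p)=\int_0^1 r\,K_{pp}(rp)\,p\cdot p\,dr
\]
is positive for $p\neq0$. Formula \eqref{eq:grad} and Lemma~\ref{lem:stab} apply to \eqref{eq:u}. Along the integral curves of $K_p(\nabla u_n)$ we have
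\begin{equation}\label{eq:urep}
u_{n+1}(s,x)=-\E_s\int_s^{T-t_1}L(\nabla u_n)(r,X_r)\,dr .
\end{equation}

Fix $N\ge1$ and finitely many disjoint closed balls $B_i$. Let $\Sigma$ be the union of their boundaries. Let $\phi_0\in C_c^\infty(\R^m)$ agree near $\Sigma$ with the signed distance to $\Sigma$, positive inside the balls. Our constructions depend on a parameter $\ep\to0$.

\begin{notation}
We write $f=O(\rho)$ if $f$ and each of its spatial derivatives are bounded by $C\rho$ for small $\ep$. The constant is deterministic and independent of $\ep$ and of time, but it may depend on the order of the derivative. We write $O_0(\rho)$ when only $|f|\le C\rho$ is meant.

``Near $\Sigma$'' means on a deterministic neighborhood independent of $\ep$, which may shrink finitely many times. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O_0(\ep^M)$ for every $M$.
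\end{notation}

If $\ce$ holds w.o.p., then Doob's inequality shows that
\begin{equation}\label{eq:doob}
\sup_t\PP(\ce^c\mid\cf_t)\le\PP(\ce^c)^{1/2}\qquad\text{w.o.p.}
\end{equation}
So a bound $C\ep^c$ that holds w.o.p.\ also holds w.o.p.\ for the projection, provided that the quantity is always bounded by a negative power of $\ep$.

Let $\Omega_\ep=\{\Upsilon\le\ep^{-2\theta}\}$, an event that holds w.o.p. By \eqref{eq:holder} and the inequality $\|f\|_{C^k}^2\le C\|f\|_{C^0}\|f\|_{C^{2k}}$, we have
\begin{equation}\label{eq:freeze}
K(s,\cdot)-K(0,\cdot)=O(s^\theta)\qquad\text{on }\Omega_\ep,\ \text{ for }s\le\ep,\ |p|\le1,
\end{equation}
including derivatives in $p$. We set $A(x)=K_{pp}(0,x,0)$.

\subsection{Construction of an alternating background}\label{sec:back}

Consider the pathwise version of \eqref{eq:u}, solved \emph{forward} in time on $[0,\ep]$ with an input $z_0$:
\begin{equation}\label{eq:z}
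\partial_sz_{n+1}=L(\nabla z_n)-K_p(\nabla z_n)\cdot\nabla z_{n+1},\qquad 0\le n<N .
\end{equation}
The initial data and the input will be $O(\ep)$ on $\R^m$. Then all the $z_n$ are $O(\ep)$, and the characteristic flows are $\id+O(\ep)$. Integration along characteristics gives the following property, near $\Sigma$ and for $c\ge1$:
\begin{equation}\label{eq:keep}
\begin{gathered}
\text{if $\nabla z_n=O(\ep^c)$ on an interval and $\nabla z_{n+1}=O(\ep^c)$ at its left end,}\\
\text{then $\nabla z_{n+1}=O(\ep^c)$ on the whole interval.}
\end{gathered}
\end{equation}
Define $c(1,j)=j+2$ and $c(n,j)=j+2c(n-1,j+1)$. The next lemma moves one level of \eqref{eq:z} and returns the lower levels to rest.

\begin{lemma}\label{lem:kick}
We work on $\Omega_\ep$, and all estimates on gradients are understood near $\Sigma$. Let $1\le n\le N$, $j\ge1$ and $M\ge c\ge c(n,j)$. Let $I\subset[0,\ep]$ be an interval whose length is a fixed multiple of $\ep^j$. Suppose that, at its left end, $\nabla z_i=O(\ep^M)$ for $1\le i<n$ and $\nabla z_n=O(\ep^c)$. Each of the following goals can be reached with an input $z_0=O(\ep)$ on $I$.

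\noindent\textup{(a)} For a given $f=O(1)$, the increment of $\nabla z_n$ over $I$ is $\ep^c\nabla f+O(\ep^{c+\theta})$.

\noindent\textup{(b)} $\nabla z_n=O(\ep^M)$ at the right end of $I$.

\noindent In both cases $\nabla z_n=O(\ep^c)$ on $I$, and $\nabla z_i=O(\ep^M)$ for $1\le i<n$ at the right end.
\end{lemma}

\begin{proof}
For a given $n$, statement (a) implies (b). Indeed, apply (a) with $\nabla f=-\ep^{-c}\nabla z_n$, evaluated at the left end. This replaces $c$ by $c+\theta$. A fixed number of repetitions on equal subintervals gives (b).

We prove (a) by induction on $n$. Adding a constant, we may assume that $f\ge1$. Let $f^\sharp$ be the signed distance to $\Sigma$ for the Riemannian metric $2fA^{-1}$. Near $\Sigma$,
\[
f^\sharp=O(1),\qquad \tfrac12A\nabla f^\sharp\cdot\nabla f^\sharp=f .
\]
Put $\rho=(\ep^c/|I|)^{1/2}$. This is a fixed multiple of $\ep^{c'}$, where $c'=(c-j)/2\ge1$. Let $I_-$ and $I_+$ be the initial and final subintervals of $I$ of length $\ep|I|$. We arrange that
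\begin{equation}\label{eq:plateau}
\nabla z_{n-1}=O(\rho)\ \text{ on }I,\qquad
\nabla z_{n-1}=\rho\nabla f^\sharp+O(\ep^\theta\rho)\ \text{ on }I\setminus(I_-\cup I_+).
\end{equation}
If $n=1$, take $z_0=\rho f^\sharp$, multiplied by cutoffs in space and time.

If $n>1$, then $c'\ge c(n-1,j+1)$ and $M\ge c'+1$. On $I_-$, use (a) at level $n-1$ with exponent $c'$ to reach $\rho\nabla f^\sharp+O(\ep^\theta\rho)$. Between $I_-$ and $I_+$, use the zero input. By \eqref{eq:keep}, the gradients below level $n-1$ remain $O(\ep^M)$, and $\nabla z_{n-1}$ moves by $O(\ep^M)$. On $I_+$, use (b) at level $n-1$. This gives \eqref{eq:plateau} and the required final state of the lower levels.

By \eqref{eq:freeze} and \eqref{eq:plateau}, we have $L(\nabla z_{n-1})=O(\rho^2)$ and
\[
\int_IL(\nabla z_{n-1})\,ds=\ep^cf+O(\ep^{c+\theta}).
\]
Integration along characteristics gives $\nabla z_n=O(\ep^c)$ on $I$. The transport term in the equation for $z_n$ is therefore $O(\rho\ep^c)$, and (a) follows.
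\end{proof}

We now fix the scales:
\begin{equation}\label{eq:scales}
\mu=\ep^{c(N,1)},\qquad \delta=\mu^4,\qquad \tau=\delta^{9/\theta},\qquad h=\delta^8\tau .
\end{equation}
Note that $\delta=h^{c_0}$. Let $\beta_n=0$ for even $n$ and $\beta_n=(-1)^{N+1}$ for odd $n$, and put $g_n=\beta_n\mu\phi_0$. Then $g_0=0$ and $g_N-g_{N-1}=\mu\phi_0$.

\begin{proposition}\label{prop:back}
There is $u_0^\circ\in\ca$, vanishing for $s\notin[\ep/2,\ep]$, whose iterates under \eqref{eq:u} satisfy $u_n^\circ=O(\ep)$ and, w.o.p.,
\begin{equation}\label{eq:back}
\nabla u_n^\circ=\nabla g_n+O(\tau)\qquad\text{near }\Sigma,\ \text{ for }s\in[0,\tau],\ 0\le n\le N .
\end{equation}
\end{proposition}

\begin{proof}
Define $M$ by $\ep^M=\tau$. Solve \eqref{eq:z} from $z_n(0)=g_n$, with zero input up to time $\ep/2$. Split $[\ep/2,\ep]$ into $N$ equal intervals, and apply Lemma~\ref{lem:kick}(b) at level $n$ on the $n$-th one. By \eqref{eq:keep}, the levels not yet treated keep gradients of size $O(\mu)$. Hence, on $\Omega_\ep$, we have $\nabla z_n(\ep)=O(\tau)$ near $\Sigma$ for $1\le n\le N$.

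This procedure is causal. It has finitely many steps, which start at deterministic times. The input of each step is a measurable function of $A$ and of the states already reached. Each step requires its data to satisfy certain deterministic bounds, and these hold on $\Omega_\ep$. We switch the input off for good as soon as one of them fails. Then $z_0\in\ca$ and $z_0=O(\ep)$ on the whole probability space. The $z_n$ are adapted, so $\D z_n=\partial_sz_n$ for $n\ge1$.

Take $u_0^\circ=z_0$. Formula \eqref{eq:urep} gives $u_n^\circ=O(\ep)$. As in Lemma~\ref{lem:stab}, the differences $d_n=u_n^\circ-z_n$ satisfy $d_0=0$ and
\[
d_{n+1}(s,x)=\E_s\Big[-z_{n+1}(\ep,X_\ep)+\int_s^\ep\big(\ck(\nabla u^\circ_n,\nabla z_{n+1})-\ck(\nabla z_n,\nabla z_{n+1})\big)(r,X_r)\,dr\Big].
\]
Suppose that $\nabla d_n=O(\tau)$ near $\Sigma$ w.o.p. The gradient of the bracket then has the same property, and it is always $O(1)$. By \eqref{eq:doob}, the property passes to $\nabla d_{n+1}$. Since $z_n(s)=g_n+O(s)$, we obtain \eqref{eq:back}.
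\end{proof}

\subsection{Amplifying a short wave}\label{sec:ampl}

We now add to $u^\circ_0$ an oscillation of wavelength $h$, acting during $[0,\tau]$.

\begin{proposition}\label{prop:ampl}
Let $\Gamma>0$ and $r\ge2$. Let $\Xi^\circ=\id+O(\ep)$ be an $\cf_{t_1}$-measurable map of $\R^m$, and put $\Sigma^\circ=\Xi^\circ(\Sigma)$. There is $u_0\in\ca$, equal to $u_0^\circ$ for $s\notin(0,\tau)$, whose iterates have the following properties.

\noindent\textup{(i)} $\|u_0\|_{k(N)}\le C\ep$.

\noindent\textup{(ii)} $\|u_n(0)-u_n^\circ(0)\|_r\le Ch\delta^4$ for $1\le n<N$.

\noindent\textup{(iii)} We always have $|\nabla u_N(0,\cdot)|\le\ep^{-C}$. Moreover, w.o.p.,
\[
\nabla u_N(0,x)=\Gamma\nabla\phi_0(x)+O_0(\ep)\qquad\text{whenever }\operatorname{dist}(x,\Sigma^\circ)\le h\delta .
\]
\end{proposition}

We first choose the phase. The vector field $(\beta_1\mu)^{-1}K_p(0,x,\nabla g_1)$ equals $A\nabla\phi_0+O(\mu)$, so it is uniformly transversal to $\Sigma^\circ$. Let $\phi$ vanish on $\Sigma^\circ$ and have derivative $1$ along this field. Then $\phi$ is $\cf_{t_1}$-measurable. Near $\Sigma$ it is $O(1)$, and
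\begin{equation}\label{eq:resonance}
K_p(0,x,\nabla g_n)\cdot\nabla\phi=\mu\beta_n\qquad\text{for all }n .
\end{equation}
In particular $A\nabla\phi_0\cdot\nabla\phi=1+O(\mu)$, so that
\[
\kappa_n(x):=\mu^{-1}K_{pp}(0,x,\nabla g_n)(\nabla g_{n+1}-\nabla g_n)\cdot\nabla\phi=\pm1+O(\mu).
\]
Fix a deterministic cutoff $\chi$ that equals $1$ near $\Sigma$ and is supported where these relations and \eqref{eq:back} are valid.

The fast variables are $\xi=\mu s/h$ and $y=\phi(x)/h$. A \emph{profile} is a bounded measurable function of $(\xi,x,y)$ that is smooth in $(x,y)$, is $2\pi$-periodic with mean zero in $y$, has compact support in $\xi$, and vanishes for $x\notin\operatorname{supp}\chi$. For profiles, the symbol $O(\cdot)$ includes derivatives in $y$. The leading part of \eqref{eq:u} acts on profiles $W=(W_0,\dots,W_{N-1})$ by
\[
\cl_nW=(\partial_\xi+\beta_n\partial_y)W_{n+1}+\kappa_n\partial_yW_n,\qquad 0\le n\le N-2 .
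\]
The loss of derivatives comes from the next lemma. It solves $\cl W=f$ with amplitudes that shrink by a factor $\delta$ at each step down towards the input.

\begin{lemma}\label{lem:inverse}
The operator $\cl$ has a linear right inverse $\mathcal R$ on profiles. Its values are Lipschitz in $\xi$, and it enlarges supports in $\xi$ by at most $N\delta^{-2}$. If $f_n=O(\rho\delta^{-n})$ for all $n$, then $(\mathcal Rf)_n=O(\rho\delta^{-n-1})$ for all $n$.
\end{lemma}

\begin{proof}
Put $W_n=(-1)^n\kappa_0\cdots\kappa_{n-1}Z_n$ and $\mathsf E_n=\partial_y^{-1}(\partial_\xi+\beta_n\partial_y)$. After a change of $f$ that preserves its size, the system reads
\[
\mathsf E_nZ_{n+1}-Z_n=f_n .
\]
The operator $\mathsf E_n$ depends only on the parity of $n$, and $\mathsf E_n-\mathsf E_{n+1}=\pm1$.

Fix $\varrho\in C_c^\infty(0,1)$ with $\varrho\ge0$ and $\int\varrho=1$. Define
\begin{align*}
\mathsf A_nf&=\int\varrho(r)\,f(\xi+\delta^{-2}r,\,x,\,y+\beta_n\delta^{-2}r)\,dr,\\
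\mathsf S_nf&=-\partial_y\int\varrho(r)\int_0^{\delta^{-2}r}f(\xi+r',\,x,\,y+\beta_nr')\,dr'\,dr .
\end{align*}
All these operators commute, and $\mathsf E_n\mathsf S_n=1-\mathsf A_n$. Say that an operator has order $\rho$ if it maps $O(1)$ profiles to $O(\rho)$ profiles. Then $\mathsf A_n$ has order $1$ and $\mathsf S_n$ has order $\delta^{-2}$. Integration by parts shows that $\mathsf E_n^l\mathsf A_n$ has order $\delta^{2l}$.

We need two consequences. First, the identity
\[
\pm\mathsf S_n\mathsf S_{n+1}=\mathsf S_n\mathsf S_{n+1}(\mathsf E_n-\mathsf E_{n+1})=\mathsf S_{n+1}(1-\mathsf A_n)-\mathsf S_n(1-\mathsf A_{n+1})
\]
shows that $\mathsf S_n\mathsf S_{n+1}$ has order $\delta^{-2}$. A product of $l$ consecutive operators $\mathsf S_n$ thus has order $\delta^{-l-1}$.

Second, a product of $l$ consecutive operators $\mathsf E_n$ contains at least $\lfloor l/2\rfloor$ factors equal to any given $\mathsf E_i$, and its other factors equal $\mathsf E_i\pm1$. Its product with $\mathsf A_i$ therefore has order $\delta^{l-1}$.

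By linearity we may assume that only $f_j$ is nonzero. Put $\mathsf F_n=\prod_{i=n}^{N-2}(1-\mathsf A_i)$, and define
\[
Z_n=\mathsf S_j\cdots\mathsf S_{n-1}\mathsf F_nf_j\quad(n>j),\qquad
Z_n=-\mathsf E_n\cdots\mathsf E_{j-1}(1-\mathsf F_j)f_j\quad(n\le j).
\]
Then $\mathsf E_nZ_{n+1}=Z_n$ for $n\ne j$, and $\mathsf E_jZ_{j+1}-Z_j=f_j$. Every term in the expansion of $1-\mathsf F_j$ contains some $\mathsf A_i$. In both cases, therefore, the map $f_j\mapsto Z_n$ has order $\delta^{j-n-1}$. This is the required bound. The statements on regularity and support can be read from the formulas.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ampl}]
Let $\ce$ be an event of overwhelming probability on which \eqref{eq:freeze} and \eqref{eq:back} hold. We work on $0\le s\le\tau$.

\smallskip
\noindent\textit{Step 1: Profile equations.} For $n<N$ we look for approximate solutions
\begin{equation}\label{eq:ansatz}
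u_n'=u_n^\circ+\hat w_n(s,x)+h\mu\,\hat W_n\big(\mu s/h,\,x,\,\phi(x)/h\big).
\end{equation}
Here $w_0=0$, $w_n(\tau)=0$, and the profiles $W_n$ vanish outside $\ce$. The unknowns $(w,W)$ need not be adapted. Put
\[
p_n=\nabla u_n^\circ+\nabla\hat w_n,\qquad q_n=\partial_yW_n\nabla\phi+h\nabla_xW_n ,
\]
so that $\nabla u_n'=p_n+\mu\hat q_n$. Write $\mathbf p_n=(p_n,p_{n+1})$, and define $\mathbf q_n$ and $\mathbf W_n$ in the same way. With $\ck'$ the gradient of $\ck$ in $(p,q)$, set
\[
\cm_n=\int_0^1\ck'(s,x,\mathbf p_n+r\mu\hat{\mathbf q}_n)\,dr,\qquad
\cm_n^0=\ck'(0,x,\nabla g_n,\nabla g_{n+1}).
\]
Let $\langle f\rangle$ be the mean of $f$ in $y$, and let $\operatorname{osc}f=f-\langle f\rangle$. Define
\begin{align*}
\bar\cn_n&=\big\langle\ck(\mathbf p_n+\mu\hat{\mathbf q}_n)\big\rangle-\ck(\nabla u_n^\circ,\nabla u_{n+1}^\circ),\\
\cn_n&=-\mu^{-1}\operatorname{osc}\big[(\cm_n-\cm_n^0)\cdot\mathbf q_n+h\,\cm_n^0\cdot\nabla_x\mathbf W_n\big].
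\end{align*}
The profile equations are
\begin{equation}\label{eq:profile}
\partial_sw_{n+1}+\bar\cn_n=0,\qquad \cl_nW=\cn_n,\qquad 0\le n\le N-2 .
\end{equation}
By \eqref{eq:resonance}, the second one is equivalent to $\mu^2\partial_\xi W_{n+1}+\mu\operatorname{osc}[\cm_n\cdot\mathbf q_n]=0$. Since $\cm_n$ is optional, the projection of the last term is
\[
\mu\operatorname{osc}[\cm_n\cdot\hat{\mathbf q}_n]=\operatorname{osc}\ck(\mathbf p_n+\mu\hat{\mathbf q}_n).
\]
Hence \eqref{eq:profile} implies \eqref{eq:u} for $(u_n')$. Likewise, a residual $O(\rho)$ in \eqref{eq:profile} gives a residual in \eqref{eq:u} whose $\|\cdot\|_j$ norm is at most $C\rho h^{-j}$.

\smallskip
\noindent\textit{Step 2: Leading term.} Let $\ell=\log(\Gamma/\mu)$, $A'=K_{pp}(0,x,\nabla g_{N-1})$ and $\Theta=A'\nabla\phi\cdot\nabla\phi$. With $\varrho$ as in Lemma~\ref{lem:inverse}, define
\[
W^*=-\frac{h\ell}{\mu\tau}\,\frac{\chi(x)}{\Theta(x)}\,\varrho(s/\tau)\cos(y-\beta_{N-1}\xi).
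\]
By \eqref{eq:scales}, $W^*=O(\delta^7)$. Set $W^0_{N-1}=\mathbf 1_\ce W^*$. If $N\ge2$, set
\[
W^0_{N-2}=\kappa_{N-2}^{-1}(\beta_{N-1}-\beta_{N-2})W^0_{N-1}.
\]
The other components of $W^0$ are zero. Since $\beta_{N-3}=\beta_{N-1}$, the only terms left in $\cl W^0$ are those where $\partial_\xi$ falls on $\varrho(s/\tau)$. This derivative brings a factor $h/(\mu\tau)\le\delta^7$. Thus $\cl_nW^0=O(\delta^{14})$ for $n\in\{N-3,N-2\}$, and $\cl_nW^0=0$ otherwise.

\smallskip
\noindent\textit{Step 3: Correction to arbitrary order.} Let $e_n=\delta^{N+5-n}$. Say that $(w,W)$ has size $\rho$ if $w_n=O(\rho\delta^{12})$ and $W_n=O(\rho e_n)$ for all $n$. The pair $(0,W^0)$ has size $1$, and $\cl_nW^0=O(\delta^4e_n)$.

Take a pair of size $1$ with $W=0$ outside $\ce$. Its projections satisfy the same deterministic bounds. On $\ce$, and for $x\in\operatorname{supp}\chi$, relations \eqref{eq:freeze} and \eqref{eq:back} give $\cm_n-\cm_n^0=O(\delta^6)$. Outside $\ce$ we have $\cn_n=0$. In $\bar\cn_n$, the term linear in $\hat{\mathbf q}_n$ has mean zero. Consequently
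\begin{equation}\label{eq:N}
\cn_n=O(\mu^{-1}\delta^6e_{n+1})=O(\delta^4e_n),\qquad \bar\cn_n=O(\delta^{12}).
\end{equation}
If two such pairs differ by size $\rho$, then $\cm_n$ changes by $O(\rho\delta^6)$, $\mathbf q_n$ by $O(\rho e_{n+1})$ and $\mathbf p_n$ by $O(\rho\delta^{12})$. The changes in $\cn_n$ and $\bar\cn_n$ therefore obey \eqref{eq:N} with an extra factor $\rho$.

Starting from $(0,W^0)$, iterate the map
\[
w_{n+1}\ \leftarrow\ \int_s^\tau\bar\cn_n\,ds',\qquad W\ \leftarrow\ W^0+\mathcal R(\cn-\cl W^0).
\]
By Lemma~\ref{lem:inverse}, the first correction has size $\delta^3$, and each further correction gains a factor $\delta^3$. We stop after a fixed number $i$ of iterations, to be chosen in Step 4. The residual in \eqref{eq:profile} is then $O(\delta^{3i})$, and
\begin{equation}\label{eq:sizes}
w_n=O(\tau\delta^{12})=O(h\delta^4),\qquad W_n=W_n^0+O(\delta^3e_n).
\end{equation}
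The supports in $\xi$ have grown by $O_0(\delta^{-2})$, while $[0,\tau]$ has length $\mu\delta^{-8}$ in that variable. Hence $W$ still vanishes near $s=0$ and near $s=\tau$.

\smallskip
\noindent\textit{Step 4: The exact iterates.} Let $u_0=u_0'$ on $[0,\tau]$, and $u_0=u_0^\circ$ afterwards. Since $\delta=h^{c_0}$,
\[
\|u_0-u_0^\circ\|_{k(N)}\le Ch^{1-k(N)}\delta^{N+5}\le C\delta^5 .
\]
This proves (i).

At time $\tau$ we have $u_n=u_n^\circ=u_n'$. For each fixed $j$ and small $\ep$, the bounds \eqref{eq:sizes} give
\begin{equation}\label{eq:tame}
\|u_n'\|_1\le1,\qquad \|u_n'\|_j\le h^{-j},\qquad \int_0^\tau\sup_x|\nabla^2u_n'|\,ds\le C\ell .
\end{equation}
These hold on the whole probability space, with $C$ independent of $i$. Put $d_n=u_n-u_n'$, so that $d_0=0$. For $1\le j\le r+N$, and as long as $\|d_n\|_{j+1}\le1$, Lemma~\ref{lem:stab} yields
\[
\|d_{n+1}\|_j\le h^{-C}\big(\|d_n\|_{j+1}+\delta^{3i}\big)
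\]
for small $\ep$, again with $C$ independent of $i$. Taking $i$ large, we get $\|d_n\|_r\le h^2$ for all $n<N$. Together with \eqref{eq:sizes}, this proves (ii).

\smallskip
\noindent\textit{Step 5: The last iterate.} Put $p=\nabla u_{N-1}$ and $\bb=K_p(p)$. Then $u_N$ is the projection of the solution $\tilde w$ of
\[
\partial_s\tilde w+\ck(p,\nabla\tilde w)=0,\qquad \tilde w(\tau)=u_N^\circ(\tau).
\]
By \eqref{eq:grad} and \eqref{eq:tame}, we always have $|\nabla\tilde w|\le Ce^{C\ell}\le\ep^{-C'}$. In view of \eqref{eq:doob}, it suffices to prove the expansion in (iii) for $\nabla\tilde w(0,x)$.

By \eqref{eq:doob} and \eqref{eq:sizes}, we have $\hat W_{N-1}=W^*+O(\delta^9)$ w.o.p. We work on the intersection of that event with $\ce$. Put $\vartheta=(\phi-\mu\beta_{N-1}s)/h$ and $\Lambda(s)=\ell\tau^{-1}\varrho(s/\tau)$, so that $\int_0^\tau\Lambda=\ell$. Where $\chi=1$,
\begin{equation}\label{eq:top}
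\begin{split}
p&=\nabla g_{N-1}+h\Lambda\Theta^{-1}\sin\vartheta\,\nabla\phi+O_0(\delta^9),\\
\nabla p&=\Lambda\Theta^{-1}\cos\vartheta\,\nabla\phi\nabla\phi^\top+O_0(\delta/\tau).
\end{split}
\end{equation}
Let $X$ be the integral curve of $\bb$ from a point $x$ within $h\delta$ of $\Sigma^\circ$. Then $|X_s-x|\le C\tau$, and $\vartheta(0,x)=O_0(\delta)$. Recall that $\delta^9/h=\delta/\tau$. Along $X$, relations \eqref{eq:freeze}, \eqref{eq:resonance} and \eqref{eq:top} give
\[
\dot\vartheta=\Lambda\sin\vartheta+O_0(\delta/\tau).
\]
By Gronwall's lemma, $|\vartheta|\le C\delta e^\ell\le C\delta^{3/4}$, and so $\ell\vartheta^2=O_0(\delta)$. It follows that, along $X$,
\[
(\nabla\bb)^\top=\Lambda\Pi+O_0(\delta/\tau),\qquad \Pi=\big(\Theta^{-1}\nabla\phi\nabla\phi^\top A'\big)(x).
\]
The matrix $\Pi$ is a projection onto the line spanned by $\nabla\phi(x)$.

Set $Q(s)=\nabla\tilde w(s,X_s)-\nabla g_{N-1}(x)$. By \eqref{eq:grad} and \eqref{eq:back},
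\[
-\dot Q=\Lambda\Pi Q+O_0(\delta/\tau)(1+|Q|),\qquad Q(\tau)=\mu\nabla\phi_0(x)+O_0(\tau).
\]
The propagator of the main term is $1-\Pi+e^{\int\Lambda}\Pi$, and its norm is at most $C/\mu$. Duhamel's formula shows first that $Q$ is bounded, and then that
\[
Q(0)=\mu(1-\Pi)\nabla\phi_0(x)+\Gamma\,\Pi\nabla\phi_0(x)+O_0(\delta/\mu).
\]
Since $\Xi^\circ=\id+O(\ep)$, the vectors $\nabla\phi(x)$ and $\nabla\phi_0(x)$ are parallel up to $O_0(\ep)$. Therefore $\nabla\tilde w(0,x)=\Gamma\nabla\phi_0(x)+O_0(\ep)$, which proves (iii).
\end{proof}

\subsection{Trapping one iterate}\label{sec:trap}

We return to the fields $v_n$ and to the time $t$.

\begin{proposition}\label{prop:trap}
Let $T_0\le t_1<t_2\le T$, and let $\bar v_0\in\ca$ be equal to $V$ on $[t_1,T]$. Let $N\ge1$ and $\eta>0$, and let $(B_i)$ be finitely many disjoint closed balls. There is $v_0\in\ca$, equal to $\bar v_0$ for $t\notin(t_1,t_2)$, with $\|v_0-\bar v_0\|_{k(N)}\le\eta$, such that the associated flows have the following properties.

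\noindent\textup{(i)} $|X^n_t(x)-\bar X^n_t(x)|\le\eta$ for all $n<N$, $t\le t_1$ and $x\in\R^m$.

\noindent\textup{(ii)} With probability at least $1-\eta$, we have $X^N_t(B_i)\subset X^{N-1}_t(B_i)$ for all $t\le t_1$ and all $i$.
\end{proposition}

\begin{proof}
All the $\bar v_n$ equal $V$ on $[t_1,T]$. We may thus take $\Phi=\bar X^{N-1}$ in Section~\ref{sec:center}.

\smallskip
\noindent\textit{Step 1: Choice of the slope.} For $x\in\Sigma$ and $t\le t_1$, put $\nu=\nabla\Phi_t(x)^{-\top}\nabla\phi_0(x)$. Let $p$ and $p'$ be the values of $\nabla\bar v_N$ and $\nabla\bar v_{N-1}$ at $(t,\Phi_t(x))$. The quantities $|p|$, $|p'|$, $|\nu|$ and $|\nu|^{-1}$ have deterministic bounds. Use the tangent planes of $H$ at $p+\Gamma\nu$ and at $p'+\nu$, and then \eqref{eq:H}. This gives
\[
\nu\cdot H_p(p+\Gamma\nu)\ge\frac{H(p+\Gamma\nu)-H(p)}{\Gamma}\ge\nu\cdot H_p(p'+\nu)-\frac C\Gamma\ge\nu\cdot H_p(p')+2c-\frac C\Gamma ,
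\]
with a deterministic $c>0$. Fix $\Gamma$ so large that
\begin{equation}\label{eq:wall}
\nu\cdot\big(H_p(p+\Gamma\nu)-H_p(p')\big)\ge c .
\end{equation}

\smallskip
\noindent\textit{Step 2: Choice of the perturbation.} First perturb $\bar v_0$ by $u_0^\circ\circ\Phi^{-1}$, and let $X^\circ$ be the resulting flow of index $N-1$. By Lemma~\ref{lem:stab}, the $\cf_{t_1}$-measurable map $\Xi^\circ=\Phi_{t_1}^{-1}\circ X^\circ_{t_1}$ is $\id+O(\ep)$.

Apply Proposition~\ref{prop:ampl} with this map. Take $r$ so large that Lemma~\ref{lem:stab} controls the iterates of index below $N$ in $\|\cdot\|_2$ on $[0,t_1]$. Set
\[
v_0=\bar v_0+u_0\circ\Phi^{-1},\qquad X=X^{N-1},\qquad \Xi=\Phi_{t_1}^{-1}\circ X_{t_1}.
\]
On $[0,t_1]$ we have $\|v_n-\bar v_n\|_2\le C\ep$ for $n<N$. The corresponding flows thus differ by at most $C\ep$ in $C^1$, which proves (i) for small $\ep$.

Comparing with the first perturbation instead, Proposition~\ref{prop:ampl}(ii) gives $|\Xi-\Xi^\circ|\le Ch\delta^4$. Hence $\Xi(\Sigma)$ lies within $h\delta$ of $\Sigma^\circ$.

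\smallskip
\noindent\textit{Step 3: Confinement.} By \eqref{eq:rep}, for $t\le t_1$,
\[
v_N(t,X_t(x))=\E_t\Big[\int_t^{t_1}F(\nabla v_{N-1})(s,X_s(x))\,ds+V(t_1,X_{t_1}(x))\Big]+\E_t\big[u_N(0,\Xi(x))\big].
\]
Differentiate at $x\in\Sigma$. The gradient of the first term is within $C\ep$ of its unperturbed value $\nabla\Phi_t(x)^\top p$. By Proposition~\ref{prop:ampl}(iii) and \eqref{eq:doob}, the gradient of the second term is $\Gamma\nabla\phi_0(x)+O_0(\ep)$ w.o.p., uniformly in $t$ and $x$. Therefore, w.o.p.,
\[
\nabla v_N(t,X_t(x))=p+\Gamma\nu+O_0(\ep),\qquad \nabla v_{N-1}(t,X_t(x))=p'+O_0(\ep).
\]
The map $X_t^{-1}\circ X^N_t$ is the flow of the vector field
\[
x\mapsto\nabla X_t(x)^{-1}(\bb_N-\bb_{N-1})(t,X_t(x)).
\]
By \eqref{eq:wall}, the scalar product of this field with $\nabla\phi_0$ is at least $c/2$ on $\Sigma$, for all $t\le t_1$. The field is Lipschitz in $x$, uniformly in $t$, and $\nabla\phi_0$ points into the balls. Each $B_i$ is therefore forward invariant, which proves (ii) for small $\ep$.
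\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to trap all the iterates together, and to pass from trajectories to rewards.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\bar X=\bar X^{N-1}$, and fix a bounded open set $\mathcal O_0$ with $\pi(\mathcal O_0)>1-\eta$. Let $\eta'\in(0,\eta)$ be a number to be chosen in Step 3. By the Vitali--Besicovitch covering theorem, there are finitely many disjoint closed balls $B_i\subset\mathcal O_0$, of radii at most $\eta'$, such that the union $\mathcal O$ of their interiors has $\pi(\mathcal O)\ge1-\eta$.

\smallskip
\noindent\textit{Step 1: The initial guess.} Choose times $t_*=t_N<t_{N+1}<\cdots<\min(T,t_*+\eta)$, and let $\eta_n=2^{-n}\eta'$. Put $v_0^{(N-1)}=\bar v_0$. For $n\ge N$, obtain $v_0^{(n)}$ from $v_0^{(n-1)}$ by Proposition~\ref{prop:trap}, used with index $n$, interval $(t_n,t_{n+1})$ and tolerance $\eta_n$. This is possible because $v_0^{(n-1)}=V$ on $[t_n,T]$.

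Since $k(n)$ increases to infinity, the fields $v_0^{(n)}$ converge in every norm $\|\cdot\|_k$. Their limit $v_0$ belongs to $\ca$ and satisfies (i).

\smallskip
\noindent\textit{Step 2: The trajectories.} Let $X^{n,j}$ be the flow of index $n$ generated by $v_0^{(j)}$. There is an event $\ce_*$ of probability at least $1-\eta'$ on which $X_t^{n,n}(B_i)\subset X_t^{n-1,n}(B_i)$ for all $n\ge N$, $t\le t_*$ and $i$. Moreover $|X^{n-1,n}-X^{n-1,n-1}|\le\eta_n$ on $[0,t_*]$. By induction, $X_t^{n,n}(B_i)$ lies within $\sum_{j=N}^n\eta_j$ of $\bar X_t(B_i)$.

By Lemma~\ref{lem:stab}, $X^{n,j}\to X^n$ as $j\to\infty$. Hence $|X^n-X^{n,n}|\le\sum_{j>n}\eta_j$ on $[0,t_*]$. Since $\bar X_t$ is Lipschitz, we conclude that, on $\ce_*$,
\begin{equation}\label{eq:close}
\sup_{t\le t_*}|X^n_t(x)-\bar X_t(x)|\le C\eta'\qquad\text{for all }n\ge N,\ x\in\mathcal O .
\end{equation}
The constant depends only on the unperturbed iterates.

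\smallskip
\noindent\textit{Step 3: The rewards.} Let $\bar p_t(x)=\nabla\bar v_{N-1}(t,\bar X_t(x))$ for $t\in[0,t_*]$, extended by zero. Let $q$ be its mollification in time at a scale $\iota\le1$, so that $|q|\le C$ and $|\dot q|\le C/\iota$. By dominated convergence and equicontinuity in $x$,
\[
o_\iota:=\sup_{x\in\mathcal O_0}\E\int_0^{t_*}|q_t(x)-\bar p_t(x)|\,dt\longrightarrow0\qquad\text{as }\iota\to0 .
\]
Let $x\in\mathcal O$ and $n\ge N$. On $\ce_*$, use \eqref{eq:fenchel}, then an integration by parts together with \eqref{eq:close}:
\begin{align*}
\int_0^{t_*}F(\nabla v_n)(t,X^n_t)\,dt
&\le\int_0^{t_*}\big[H(t,X^n_t,q_t)-q_t\cdot\dot X^n_t\big]dt\\
&\le\int_0^{t_*}\big[H(t,\bar X_t,q_t)-q_t\cdot\dot{\bar X}_t\big]dt+C\eta'/\iota\\
&\le\int_0^{t_*}F(t,\bar X_t,\bar p_t)\,dt+C\int_0^{t_*}|q_t-\bar p_t|\,dt+C\eta'/\iota .
\end{align*}
We also have $v_{n+1}(t_*)\le V(t_*)=\bar v_N(t_*)$, and this field is bounded and Lipschitz. Outside $\ce_*$ we use $F\le H(t,x,0)\le C$. Formula \eqref{eq:rep} now gives
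\[
v_{n+1}(0,x)\le\bar v_N(0,x)+Co_\iota+C\eta'/\iota .
\]
Choose first $\iota$ and then $\eta'$ so that the error is at most $\eta$. The sequence $(v_n)_{n\ge1}$ is nondecreasing, so (ii) follows.
\end{proof}

\section{Consequences for policy improvement}\label{sec:cons}

We now derive the two statements announced in the introduction. Hypotheses~\ref{hyp:coeff} and~\ref{hyp:env} remain in force.

\begin{corollary}\label{cor:stall}
Let $\bar v_0\in\ca$ be arbitrary, and let $\bar v_1$ be the value of its Gibbs policy. Let $\eta>0$, and let $\pi$ be a probability measure on $\R^m$. There is $v_0\in\ca$, equal to $\bar v_0$ on $[0,T-\eta]$, such that
\[
\sup_{n\ge1}v_n(0,x)\le\bar v_1(0,x)+\eta
\]
on an open set of $\pi$-measure at least $1-\eta$.
\end{corollary}

\begin{proof}
Replace $\bar v_0$ by $V$ on $[t_*,T]$. Velocities and running rewards are bounded and $G$ is Lipschitz, so this changes $\bar v_1(0,\cdot)$ by at most $C(T-t_*)$. Take $t_*$ close to $T$, and apply Theorem~\ref{thm:main} with $N=1$ and tolerance $\eta/2$.
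\end{proof}

\begin{corollary}\label{cor:local}
Let $\tilde v_0\in\ca$ be equal to $V$ on some interval $[t_1,T]$ with $t_1<T$. For every $k$ and $\eta>0$, there are $v_0\in\ca$ with $\|v_0-\tilde v_0\|_k\le\eta$, a number $c>0$ and a nonempty open set $\mathcal O$ such that
\[
\sup_{n\ge1}v_n(0,x)\le V(0,x)-c\qquad\text{for all }x\in\mathcal O .
\]
\end{corollary}

\begin{proof}
We may assume that $t_1\ge T_0$. Fix $t_*\in(t_1,T)$, and use the variables of Section~\ref{sec:center} with $\Phi_{t_1}=\id$. Take a nonzero deterministic $u_0\in C_c^\infty((0,t_*-t_1)\times\R^m)$. Choose it so small that $\bar v_0=\tilde v_0+u_0\circ\Phi^{-1}$ is within $\eta/2$ of $\tilde v_0$ in $\|\cdot\|_k$.

By \eqref{eq:urep}, all the $u_n$ vanish outside a fixed ball. If $u_n$ is nonzero on a set of positive $ds\,dx\,d\PP$ measure, the same is then true of $\nabla u_n$. In that case \eqref{eq:urep} gives $\E\int u_{n+1}(s,x)\,dx<0$ for all small $s\ge0$. By induction, the nonnegative field $(V-\bar v_N)(t_1)$ is not almost everywhere zero, for any $N\ge1$.

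Choose $N$ with $k(N)\ge k$. Consider the control that follows $\gamma^{\bar v_{N-1}}$ until time $t_1$ and is optimal afterwards. Its reward is at most $V(0,x)$, so
\[
V(0,x)-\bar v_N(0,x)\ge\E\big[(V-\bar v_N)\big(t_1,\bar X^{N-1}_{t_1}(x)\big)\big].
\]
The right hand side is continuous in $x$ and has a positive integral. It therefore exceeds some $2c>0$ near some point $x_0$. Apply Theorem~\ref{thm:main} with $\pi$ the Dirac mass at $x_0$ and a tolerance smaller than $\min(c,\eta/2,1)$.
\end{proof}

\begin{remark}
If $V$ belongs to $\ca$ on all of $[0,T]$, one may take $\tilde v_0=V$ in Corollary~\ref{cor:local}. This is so under Hypothesis~\ref{hyp:coeff}(2) with $G=0$, where $V$ does not depend on $x$ and the optimal policy is a fixed centered Gaussian law. For that problem, and for every environment in Hypothesis~\ref{hyp:env}, each $\|\cdot\|_k$ neighborhood of $V$ contains initial guesses from which policy iteration does not reach the optimal value.
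\end{remark}

\end{document}
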